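# Communication-Optimal Model Aggregation via Randomized Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties hold differently distributed data. They want a predictor whose risk on the pooled data is within $\epsilon$ of the best convex combination of $M$ given models. Standard methods exchange either gradients or examples, and use about $\min\{M,\epsilon^{-2}\}$ bits. We show that for the squared, logistic and exponential losses the optimal number of bits is
$$\tilde\Theta\Big(\min\big\{M,\ \sqrt{M/\epsilon},\ \epsilon^{-3/2}\big\}\Big).$$
For competing with the best single model, when the covariate distribution is known up to a constant factor, it is $\tilde\Theta(\min\{\sqrt M,\epsilon^{-1/2}\})$. One algorithm, called RB-DMA, attains both rates, and the lower bounds hold for all interactive randomized protocols. The algorithm is randomized and may return a predictor outside the convex hull. Both features are necessary for the rate $\epsilon^{-3/2}$.

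## 1 Introduction

The data from which a predictor is learned often belongs to more than one owner. Two hospitals, for instance, may see very different patients and still want one predictor for their combined population. Neither can find it alone, since a feature that looks useful to one may point the opposite way for the other. How much do they need to tell each other?

We study this question for model aggregation (Nemirovski, 2000). Let $\mathcal X$ be a finite set, and let $f_1,\dots,f_M:\mathcal X\to[-1,1]$ be models known to both parties. Alice holds a distribution $P_A$ over examples $(x,y)$, and Bob holds a distribution $P_B$. These may be the empirical distributions of their data sets. The pooled distribution is $P=\omega P_A+(1-\omega)P_B$ for a known weight $\omega$, and the risk of a predictor $F$ is $R(F)=\mathbb E_P\,\ell(F(x),y)$. Nothing is assumed about the distribution of the labels.

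The parties share random coins and exchange bits. The transcript and the coins must determine a predictor $F:\mathcal X\to\mathbb R$ such that, with probability at least $2/3$,
$$R(F)\le \min_{h\in\mathcal K}R(h)+\epsilon. \tag{1}$$
In *convex aggregation*, $\mathcal K$ is the convex hull of the models. This includes $\ell_1$-constrained regression and boosting. In *model selection aggregation*, $\mathcal K=\{f_1,\dots,f_M\}$. As usual in aggregation, $F$ need not belong to $\mathcal K$. **Our goal is to determine how many bits are needed to achieve (1).**

To account for the cost of naming a point, we let the parties know a distribution $\pi$ on $\mathcal X$, of full support, and a number $\Gamma\ge1$ such that both covariate marginals are at most $\Gamma\pi$. This always holds with $\pi$ uniform and $\Gamma=|\mathcal X|$. If the marginals are equal and known, it holds with $\Gamma=1$, however large $\mathcal X$ is. The notation $\tilde O,\tilde\Theta$ hides a polynomial in $\log(\Gamma M/\epsilon)$ and constants that depend on the loss.

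There are two standard approaches. Alice can send enough examples for Bob to learn on his own. This takes $\tilde O(\epsilon^{-2})$ examples for convex aggregation and $\tilde O(\epsilon^{-1})$ for model selection, and these sample sizes are optimal for large $M$ (Tsybakov, 2003). Alternatively, the parties can exchange vectors with one entry per model, at cost $\tilde O(M)$. For the zero-one loss, Kane et al. (2019) asked whether sending a representative subsample gives the best dependence on $\epsilon$. To our knowledge, the same question has been open for the convex losses with which aggregates are trained.

**Contributions.** We answer it, up to logarithmic factors, for all $M$ and $\epsilon$.

| Problem | Standard approaches | Optimal (Theorems 1 and 2) |
|---|---|---|
| Convex aggregation | $\min\{M,\epsilon^{-2}\}$ | $\min\{M,\sqrt{M/\epsilon},\epsilon^{-3/2}\}$ |
| Model selection, marginal known up to a constant factor | $\min\{M,\epsilon^{-1}\}$ | $\min\{\sqrt M,\epsilon^{-1/2}\}$ |

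In each row, the optimal cost is the geometric mean of the standard cost and the cost of writing down a good aggregate. The latter is $\tilde O(\min\{M,1/\epsilon\})$ in the first row and $\log M$ in the second. Theorem 3 shows that deterministic protocols, and protocols that stay in the convex hull, cannot improve on the exponent 2.

Section 2 recalls two tools, and Section 3 develops the algorithm. Section 4 analyzes it, and Section 5 proves the lower bounds. Section 6 discusses earlier work. The two lemmas behind the algorithm are proved in the appendix.

## 2 A brief introduction to sampling with side information

A random message is cheap to send if the receiver nearly knows its distribution. We use the following form of this principle.

**Fact 1** (Braverman and Rao, 2011, Theorem 2.1). *Suppose Alice knows a distribution $\psi$ and Bob knows a distribution $\psi'$ on the same finite set. There is a public-coin protocol after which Alice holds a sample from $\psi$ and, with probability at least $1-\delta$, Bob holds the same sample. It uses $O(\mathrm{KL}(\psi\|\psi')+\log(1/\delta)+1)$ bits in expectation.*

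The parties need not know the divergence in advance. We will make it small by entropy regularization, whose effect is described by the Pythagorean inequality.

**Fact 2** (Csiszár, 1975). *Let $\mathcal C$ be a compact convex set of distributions on a finite set. Let $\Phi(\psi)$ be an affine function plus $\tau\,\mathrm{KL}(\psi\|\psi_0)$, where $\tau>0$ and $\psi_0$ has full support. If $\psi^*$ minimizes $\Phi$ on $\mathcal C$, then $\Phi(\psi)\ge\Phi(\psi^*)+\tau\,\mathrm{KL}(\psi\|\psi^*)$ for all $\psi\in\mathcal C$.*

## 3 Algorithm Design

Derivatives of $\ell$ are taken in its first argument. We write $\|\cdot\|$ for the norm of $L^2(P_X)$, where $P_X$ is the pooled covariate marginal.

**Assumption 1.** *For every label $y$, the function $\ell(\cdot,y)$ is convex. On $[-2,2]$ it satisfies $|\ell'|\le\beta$ and $\alpha\le\ell''\le\beta$, for constants $0<\alpha\le\beta$.*

This covers the squared loss with labels in $[-1,1]$, and the logistic and exponential losses with labels $\pm1$.

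For the upper bound we normalize the loss. Outside $[-1,1]$, replace $\ell(\cdot,y)$ by its continuously differentiable quadratic extension with second derivative $\beta$. The new loss agrees with the old one on $[-1,1]$ and dominates it on $[-2,2]$. All our predictors take values in $[-2,2]$, so it suffices to prove (1) for the new loss. After dividing by $2\beta$, we may assume in Sections 3 and 4 and in the appendix that

- $\ell(\cdot,y)$ is $1$-smooth and $\alpha_0$-strongly convex on $\mathbb R$, with $\alpha_0=\alpha/(2\beta)$;
- its minimizer lies in $[-2,2]$, and $|\ell'|\le1$ on that interval.

In particular, clipping a predictor to $[-2,2]$ never increases its risk. With $\nabla_F(g)=\mathbb E_P[\ell'(F(x),y)g(x)]$, we have
$$\nabla_F(g)+\tfrac{\alpha_0}2\|g\|^2\ \le\ R(F+g)-R(F)\ \le\ \nabla_F(g)+\tfrac12\|g\|^2. \tag{2}$$

**Exchanging a gradient.** Given directions $g_1,\dots,g_M$, the derivatives $r_i=\nabla_F(g_i)$ split as $r_i=a_i-b_i$, where
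$$a_i=\omega\,\mathbb E_{P_A}[\ell'(F(x),y)g_i(x)],\qquad b_i=-(1-\omega)\,\mathbb E_{P_B}[\ell'(F(x),y)g_i(x)].$$
Alice knows $a$ and Bob knows $b$. If a typical $r_i$ is large, a step in a random direction lowers the risk, and such a step costs few bits. If a typical $r_i$ is small, then $b$ is good side information about $a$. The next lemma supplies a meaning of "typical" for which the second statement is true.

**Lemma 1.** *Let $F:\mathcal X\to[-2,2]$ and $g_1,\dots,g_M:\mathcal X\to[-1,1]$ be known to both parties, with $\|g_i\|^2\le p$ for all $i$. Let $0<\eta\le\min\{p,\xi,1\}$ and $d=\min\{M,p/\eta^2\}$. Without communicating, Alice and Bob can compute distributions $w_A$ and $w_B$ on $[M]$, respectively, with the following property. Put*
$$V=\sum_i\frac{w_A(i)+w_B(i)}2\,\min\{r_i^2,\xi^2\}.$$
*There is a protocol of expected cost $(1+dV/\eta^2)\,\mathrm{polylog}(\Gamma M/(\eta\delta))$ after which, with probability at least $1-\delta$, Bob holds either*

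1. *an index $i$ and a sign $\sigma$ with $\sigma r_i\ge\xi$, or*
2. *a vector $\tilde r$ with $\|\tilde r-r\|_\infty\le\eta$.*

**Estimating distances.** The algorithm runs in stages, each with a bound $\Delta$ on the current excess risk. To reduce $\Delta$ by a constant factor using one gradient, Bob needs a function $Q\ge0$ such that, for all $h\in\mathcal K$,
$$\|h-F\|^2\le A\,Q(h)+\tfrac{\kappa\Delta}2,\qquad Q(h)\le A\,\|h-F\|^2+\tfrac{\kappa\Delta}2. \tag{3}$$
Here $A\ge1$ is a constant and $\kappa=\alpha_0/(4A)\le1/4$. For model selection we assume $\pi/A\le P_X\le A\pi$ and take $Q(h)=\mathbb E_\pi(h-F)^2$, which both parties can compute. For convex aggregation we need no such assumption. We take $A=86$ and use the following lemma.

**Lemma 2.** *Let $F:\mathcal X\to[-2,2]$ be known to both parties, and let $\zeta\in(0,1)$. Alice can send $\min\{M,1/\zeta\}\,\mathrm{polylog}(\Gamma M/(\zeta\delta))$ bits from which Bob computes a function $Q\ge0$ with the following property. With probability at least $1-\delta$, every $h$ in the convex hull satisfies $\|h-F\|^2\le86\,Q(h)+\zeta$ and $Q(h)\le86\,\|h-F\|^2+\zeta$.*

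**Design of RB-DMA.** The name stands for Randomized Boosting based Distributed Model Aggregation. The algorithm works with a finite class $\mathcal H\subseteq\mathcal K$ and the directions
$$g_i=\frac{f_i-F}{3n_i},$$
which are recomputed whenever $F$ changes. The two problems differ only in these choices:

- *Convex aggregation.* $\mathcal H$ consists of all averages of $\lceil1/\epsilon\rceil$ models, with repetition allowed. We set $n_i=1$ and $p=1$.
- *Model selection.* $\mathcal H=\mathcal K$. We set $n_i=1+Q(f_i)/\Delta$ and $p=A\Delta$.

In both cases $|g_i|\le1$ and $\|g_i\|^2\le p$. An element of $\mathcal H$ is specified by its coefficients, $h=\sum_i\theta_if_i$. Given $\tilde r$, Bob estimates $\nabla_F(h-F)$ by $\tilde L(h)=3\sum_i\theta_in_i\tilde r_i$. Let $\gamma=\kappa/A$.

---

**Algorithm 1: RB-DMA**

1. Set $F=0$ and $\Delta=1$. While $\Delta>\epsilon/2$, perform Steps 2 to 6. Then return $F$.
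2. Set $\eta=\kappa\Delta/6$, $\xi=\sqrt{2p\Delta}$, $d=\min\{M,p/\eta^2\}$, $k=\lceil\sqrt d\,\xi/\eta\rceil$ and $S=0$. Draw $t$ uniformly from $\{0,\dots,k-1\}$ with the public coins.
3. Perform the following boosting step $t$ times.
   - Compute $w_A,w_B$ from Lemma 1 at the current $F$. A fair public coin selects a party, who draws $i$ from their own distribution and announces it.
   - Agree on a number $\hat r$ between $0$ and $r_i$ with $|\hat r-r_i|\le\xi/\sqrt k$.
   - Set $F\leftarrow\mathrm{clip}(F-\hat rg_i/p)$ and $S\leftarrow S+\hat r^2$. If $S\ge\xi^2$, return $F$.
4. Run the protocol of Lemma 1. In its first outcome, Bob announces $(i,\sigma)$ and the algorithm returns $\mathrm{clip}(F-\sigma\xi g_i/p)$.
5. Otherwise Bob obtains $Q$ satisfying (3), and announces a minimizer $\hat h$ of $\tilde L(h)+\kappa Q(h)$ over $\mathcal H$.
6. Set $F\leftarrow F+\gamma(\hat h-F)$ and $\Delta\leftarrow(1-\gamma/2)\Delta$.

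---

To obtain $\hat r$, the parties exchange rounded values of $a_i$ and $b_i$ that determine $r_i$ within $\xi/(2\sqrt k)$. They then shrink the estimate toward zero by that amount, stopping at zero. Since $\Delta\le\min\{p,1\}$, the parameters in Step 2 meet the conditions of Lemma 1.

## 4 Excess Risk and Communication Analysis

**Theorem 1.** *Under Assumption 1, RB-DMA, cut off at a fixed budget, achieves (1) with probability at least $2/3$. For convex aggregation the budget is*
$$\tilde O\big(\min\{M,\sqrt{M/\epsilon},\epsilon^{-3/2}\}\big)\ \text{bits}.$$
*For model selection, if $\pi/A\le P_X\le A\pi$ for a known constant $A$, it is $\tilde O(\min\{\sqrt M,\epsilon^{-1/2}\})$ bits.*

For convex aggregation with $M\le1/\epsilon$, we skip Step 3 and implement Step 4 by having Alice send every $a_i$ to accuracy $\eta$.

### 4.1 Proof of Theorem 1

There are $O(\log(1/\epsilon))$ stages. Choose $\delta$ so that all calls to Lemmas 1 and 2 succeed together with probability at least $9/10$.

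**Excess risk.** Let $h^*$ minimize $R$ on $\mathcal H$, and write $R^*=R(h^*)$. For convex aggregation, take a minimizer of $R$ over the hull and average $\lceil1/\epsilon\rceil$ models drawn independently according to its coefficients. By (2), the expected risk increases by at most $\epsilon/2$. So in both problems it suffices to reach risk $R^*+\epsilon/2$.

Suppose all calls succeed. We show that $R(F)\le R^*+\Delta$ at the start of every stage. This holds initially, because $|\ell'|\le1$ and $|h^*|\le1$.

If $\hat r$ lies between $0$ and $r_i$, then (2) gives
$$R\big(\mathrm{clip}(F-\hat rg_i/p)\big)\le R(F)-\frac{\hat rr_i}p+\frac{\hat r^2}{2p}\le R(F)-\frac{\hat r^2}{2p}.$$
Thus boosting never increases the risk. If the algorithm returns in Step 3 or 4, the risk has fallen by at least $\xi^2/(2p)=\Delta$ during the stage, so the output has risk at most $R^*$.

Otherwise, let $F$ be the predictor at Step 5 and let $L(h)=\nabla_F(h-F)$. In both problems, $\|\tilde r-r\|_\infty\le\eta$ implies
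$$|\tilde L(h)-L(h)|\le\tfrac\kappa2\big(\Delta+Q(h)\big)\qquad\text{for all }h\in\mathcal H.$$
Combining this with (3), the identity $2\kappa A=\alpha_0/2$, and (2), we get
$$\tilde L(h^*)+\kappa Q(h^*)\le L(h^*)+\tfrac{\alpha_0}2\|h^*-F\|^2+\kappa\Delta\le R^*-R(F)+\kappa\Delta.$$
In the other direction,
$$\tilde L(\hat h)+\kappa Q(\hat h)\ge L(\hat h)+\tfrac\kappa2Q(\hat h)-\tfrac{\kappa\Delta}2\ge L(\hat h)+\tfrac\gamma2\|\hat h-F\|^2-\kappa\Delta.$$
By (2) and the choice of $\hat h$,
$$R\big(F+\gamma(\hat h-F)\big)-R^*\le(1-\gamma)\big(R(F)-R^*\big)+2\gamma\kappa\Delta\le(1-\gamma/2)\Delta.$$
This proves the invariant, and hence (1).

**Communication.** Fix a stage and the history before it. A boosting step costs $\tilde O(1)$ bits, so Step 3 costs $\tilde O(k)$.

To bound the cost of Step 4, imagine running the boosting steps $j=0,\dots,k-1$, stopping only if $S\ge\xi^2$. Let $E_j$ be the event that step $j$ is reached. Let $V_j$ be the quantity $V$ of Lemma 1 just before that step, and let $r^{(j)}$ be the derivative sampled in it. Then $V_j$ is the conditional expectation of $\min\{(r^{(j)})^2,\xi^2\}$.

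Over all executed steps except the last, the values $\hat r^2$ sum to less than $\xi^2$, and each step has $(r^{(j)})^2\le2\hat r^2+2\xi^2/k$. The last step contributes at most $\xi^2$ after truncation. Therefore
$$\sum_{j=0}^{k-1}\mathbb E[V_j\mathbf 1_{E_j}]=\mathbb E\sum_{j=0}^{k-1}\mathbf 1_{E_j}\min\{(r^{(j)})^2,\xi^2\}\le5\xi^2.$$
The actual algorithm reaches Step 4 exactly on $E_t$, and then $V=V_t$. The index $t$ is uniform and independent of the imagined run. So Steps 3 and 4 have expected cost
$$\tilde O\Big(k+\frac{d\xi^2}{k\eta^2}\Big)=\tilde O\big(\sqrt d\,\xi/\eta\big). \tag{4}$$

For model selection, $\xi/\eta=O(1)$ and $d=O(\min\{M,1/\Delta\})$, and Step 5 costs $O(\log M)$. Since $\Delta>\epsilon/2$, this gives the stated bound.

For convex aggregation, $\xi/\eta=O(\Delta^{-1/2})$ and $d=O(\min\{M,\Delta^{-2}\})$. Hence (4) is $\tilde O(\min\{\sqrt{M/\epsilon},\epsilon^{-3/2}\})$. In Step 5, both Lemma 2 and the announcement of $\hat h$ cost $\tilde O(\min\{M,1/\epsilon\})$. If $M>1/\epsilon$, this is within the preceding bound. If $M\le1/\epsilon$, the modified stage costs $\tilde O(M)$.

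Finally, cut the protocol off at ten times the bound on its total expected cost. By Markov's inequality, this adds at most $1/10$ to the failure probability. ∎

## 5 Lower Bounds

In this section $\ell$ is the original loss. We suppose that Assumption 1 holds and that there are labels $\pm1$ with $\ell'(0,\pm1)=\mp G$ for some $G>0$. This is true of the squared, logistic and exponential losses. We take $M$ and $1/\epsilon$ larger than constants depending on the loss. In all the instances below, $\omega=1/2$ and both covariate marginals are uniform, so $\Gamma=1$.

**Theorem 2.** *There are $M$ models for which every protocol for convex aggregation uses*
$$\Omega\Big(\min\big\{M,\ \sqrt{M/\epsilon},\ \epsilon^{-3/2}/\sqrt{\log(1/\epsilon)}\big\}\Big)\ \text{bits}.$$
*There are also $M$ models for which every protocol for model selection uses $\Omega(\min\{\sqrt M,(\epsilon\log(1/\epsilon))^{-1/2}\})$ bits.*

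A protocol can lower its risk by finding a few strong directions or by combining many weak ones. The proof bounds both gains at once, through the posterior mean of the regression function.

### 5.1 Proof of Theorem 2

**The instance.** Let $T$ be a power of two and $\mathcal X=[T]$. Let $\chi_1,\dots,\chi_T:\mathcal X\to\{\pm1\}$ be the rows of a Hadamard matrix, which are orthonormal under the uniform distribution. Let $s\ge1$ be an integer with $T\ge80s$. Put
$$\lambda^2=\frac{4\beta\epsilon}{G^2s},\qquad\rho=\frac{40s}T,\qquad q=\lceil\rho^{-1/4}\rceil,\qquad B=\min\{1,\alpha/G\}.$$
We will choose $s$ and $T$ so that
$$s\lambda\le1,\qquad 2T\lambda^2\ln(40T)\le B^2,\qquad 2T\le M. \tag{5}$$

Draw triples $(U_i,X_i,Y_i)$ independently for $i\in[T]$, as follows.

- With probability $\rho$, set $U_i=*$ and draw $(X_i,Y_i)$ uniformly from $\{0,q\}^2$.
- Otherwise, $U_i$ consists of a uniform $j\in\{0,\dots,q-1\}$ and a uniformly chosen side of the square $\{j,j+1\}^2$. Let $(X_i,Y_i)$ be a uniformly chosen endpoint of that side.

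The law of $(X_i,Y_i)$ is symmetric, and $X_i$ and $Y_i$ are independent given $U_i$. Alice receives $X$ and Bob receives $Y$.

Define $\varphi_X=\lambda\sum_i(2X_i/q-1)\chi_i$. Alice's labels are $\pm1$ with conditional mean $\varphi_X$, and Bob's have conditional mean $-\varphi_Y$. By Hoeffding's inequality and (5), each of these functions has supremum norm above $B$ with probability at most $1/20$. A party for whom this happens uses an arbitrary input instead. Outside these events, the pooled regression function is
$$c=\sum_ic_i\chi_i,\qquad c_i=\lambda(X_i-Y_i)/q.$$
We use this formula to define $c$ on all outcomes.

**Lemma 3.** *If $\Pi$ is the transcript of a deterministic protocol that uses at most $K$ bits on inputs $(X,Y)$, then $\mathbb E\,\|\mathbb E[c\mid\Pi]\|^2\le80K\lambda^2\sqrt\rho$.*

*Proof.* Fix $i$ and condition on $U_{-i}$. Let $W_{xy}$ be the law of $\Pi$ when $(X_i,Y_i)=(x,y)$. Write $H(W,W')=\|\sqrt W-\sqrt{W'}\|_2$.

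The inputs that produce a given transcript $z$ form a rectangle, and $X_{-i}$ and $Y_{-i}$ are conditionally independent. So $W_{xy}(z)$ is a function of $(x,z)$ times a function of $(y,z)$. It follows that $W_{xy}W_{yx}=W_{xx}W_{yy}$ pointwise, and hence $H(W_{xy},W_{yx})=H(W_{xx},W_{yy})$.

In the next display, $(x,y)$ has the law of $(X_i,Y_i)$. This law is symmetric and $c_i$ is antisymmetric. By the Cauchy–Schwarz inequality,
$$\big(\mathbb E[c_iW_{xy}(z)]\big)^2=\tfrac14\big(\mathbb E[c_i(W_{xy}(z)-W_{yx}(z))]\big)^2\le\mathbb E\Big[c_i^2\big(\sqrt{W_{xy}(z)}-\sqrt{W_{yx}(z)}\big)^2\Big]\cdot\mathbb E[W_{xy}(z)].$$
Divide by $\mathbb E[W_{xy}(z)]$ and sum over the transcripts of positive probability. Let $e$ be the average of $H^2(W_{jj},W_{j+1,j+1})$ over $j\in\{0,\dots,q-1\}$. The triangle inequality gives $H^2(W_{00},W_{qq})\le q^2e$. Therefore
$$\mathbb E\big[\mathbb E[c_i\mid\Pi,U_{-i}]^2\,\big|\,U_{-i}\big]\le\mathbb E\big[c_i^2H^2(W_{xx},W_{yy})\big]\le\lambda^2(q^{-2}+\rho q^2)\,e\le5\lambda^2\sqrt\rho\;e. \tag{6}$$

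If a uniform bit selects one of two laws $W,W'$, its mutual information with the resulting sample is at least $H^2(W,W')/2$ bits (Bar-Yossef et al., 2004). Also, the value of $H^2$ across a diagonal of a square is at most the sum of its values on the four sides. Since $1-\rho\ge1/2$, averaging over $U_{-i}$ gives $\mathbb E\,e\le16\,I(X_i,Y_i;\Pi\mid U)$.

The pairs $(X_i,Y_i)$ are independent given $U$, so these informations sum to at most $I(X,Y;\Pi\mid U)\le K$. By Jensen's inequality, $\mathbb E\,\mathbb E[c_i\mid\Pi]^2\le\mathbb E\,\mathbb E[c_i\mid\Pi,U_{-i}]^2$. Summing (6) over $i$ completes the proof. ∎

**A successful protocol learns about $c$.** Let $\lambda'=G\lambda/\beta\le\lambda$. For convex aggregation we use the models $\pm\chi_i$. For model selection we take $s=1$ and use the models $\pm\lambda'\chi_i$. Models are repeated if necessary to make their number $M$.

When the regression function is $c$ and $\|c\|_\infty\le B$, the conditional risk at every point is minimized in $[-2,2]$. We may therefore clip the output $F$ to that interval, and then
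$$-G\langle F,c\rangle+\tfrac\alpha2\|F\|^2\le R(F)-R(0)\le-G\langle F,c\rangle+\tfrac\beta2\|F\|^2. \tag{7}$$

The number of indices with $U_i=*$ and $X_i\ne Y_i$ is binomial with mean $20s$. By Chebyshev's inequality, it is at least $s$ except with probability $0.06$. Let $h$ be the sum of $\lambda'\,\mathrm{sign}(c_i)\chi_i$ over $s$ such indices. Then $h\in\mathcal K$ by (5), and $R(h)\le R(0)-2\epsilon$ by (7).

So a correct protocol has $R(F)\le R(0)-\epsilon$ with probability at least $2/3-0.1-0.06>1/2$. Fix its coins so that this remains true. On this event, (7) gives $G\langle F,c\rangle\ge\epsilon+\alpha\|F\|^2/2\ge\sqrt{2\alpha\epsilon}\,\|F\|$. The unit vector $u=F/\|F\|$ then satisfies
$$\langle u,c\rangle\ge\mu,\qquad\text{where }\mu^2=\frac{2\alpha\epsilon}{G^2}=\frac{\alpha s\lambda^2}{2\beta}.$$
Set $u=0$ if $F=0$.

Append one more step to the protocol. The parties exchange $\langle u,\varphi_X\rangle$ and $\langle u,\varphi_Y\rangle$ to accuracy $\mu/4$, and replace $u$ by $0$ if the resulting estimate of $\langle u,c\rangle$ is below $\mu/2$. Both numbers have magnitude at most $\lambda\sqrt T$, so this costs $O(\log T)$ bits. Now $\langle u,c\rangle\ge0$ always, and $\langle u,c\rangle\ge\mu$ with probability at least $1/2$.

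Let the extended protocol use $K$ bits. Since its transcript determines $u$, Lemma 3 gives
$$\mu^2/4\le\big(\mathbb E\langle u,\mathbb E[c\mid\Pi]\rangle\big)^2\le80K\lambda^2\sqrt\rho.$$
Thus $K=\Omega(\sqrt{sT})$. For large $T$, the same bound holds for the original protocol.

**Choice of parameters.** Let $c_0>0$ be a sufficiently small constant. For convex aggregation, let $T$ be the largest power of two not exceeding $\min\{M/2,\ c_0\epsilon^{-2}/\log(1/\epsilon)\}$, and let $s=\lfloor\min\{T/80,\ G^2/(4\beta\epsilon)\}\rfloor$. For model selection, let $T$ be the largest power of two not exceeding $\min\{M/2,\ c_0\epsilon^{-1}/\log(1/\epsilon)\}$. In both cases (5) holds, and $\sqrt{sT}$ is the claimed bound. ∎

### 5.2 Deterministic protocols and protocols that stay in the hull

**Theorem 3.** *Let $M\ge\epsilon^{-2}$. There are $M$ models for which every deterministic protocol for convex aggregation uses $\Omega(\epsilon^{-2}/\log(1/\epsilon))$ bits. For the squared loss, the same holds for every randomized protocol whose output lies in the convex hull.*

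*Proof.* Use the models $\pm\chi_i$, with $T$ of order $\epsilon^{-2}/\log(1/\epsilon)$ as above.

*Deterministic protocols.* At least half of the vectors $X\in\{0,q\}^T$ have $\|\varphi_X\|_\infty\le B$. A greedy choice gives $2^{\Omega(T)}$ of them at pairwise Hamming distance at least $T/80\ge s$. For two distinct members $X,Y$, the clipped output on $(X,Y)$ must have $\langle F,c\rangle>0$, by (7).

If $(X,X)$ and $(Y,Y)$ had the same transcript, so would $(X,Y)$ and $(Y,X)$. These two inputs have opposite functions $c$, which is a contradiction. Hence there are $2^{\Omega(T)}$ transcripts.

*Protocols that stay in the hull.* Set $s=\lceil1/\epsilon\rceil$. Take an instance of set disjointness on $T-s+1$ elements in which the sets share at most one element. Deciding it requires $\Omega(T)$ bits (Razborov, 1992).

Add $s-1$ common elements and apply a public random permutation, obtaining $X,Y\in\{0,1\}^T$. With public random signs $\sigma_i$, give the parties the label means $4\epsilon\sum_i\sigma_iX_i\chi_i$ and $4\epsilon\sum_i\sigma_iY_i\chi_i$. For small $c_0$, both are bounded by $1$ with probability at least $9/10$. The pooled coefficients are $c_i=2\epsilon\sigma_i(X_i+Y_i)$. The output is $F=\sum_i\theta_i\chi_i$ with $\|\theta\|_1\le1$, and $R(F)-R(0)=\|\theta\|_2^2-2\sum_i\theta_ic_i$.

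Suppose the original sets intersect. Spreading the weight equally over the $s$ common positions gives a value of at most $-7\epsilon$. If a successful output has $\ell_1$ mass $m$ on these positions, then
$$\|\theta\|_2^2-4\epsilon(1+m)\le-6\epsilon.$$
So $m\ge1/2$ and $\|\theta\|_2^2\le2\epsilon$. The common positions with $|\theta_i|\ge\epsilon/8$ thus carry mass at least $1/4$. By the Cauchy–Schwarz inequality, there are at least $1/(32\epsilon)\ge s/64$ of them.

Given the permuted inputs, the original common element is uniform among the $s$ common positions. So it has $|\theta_i|\ge\epsilon/8$ with probability at least $1/128$. At most $8/\epsilon$ positions have such a coefficient, and the parties can check them all with $O(1/\epsilon)=o(T)$ bits. A constant number of repetitions then decides disjointness. ∎

## 6 Related Work

The statistical rates of aggregation were determined by Tsybakov (2003). They are attained, up to logarithms, by averaged mirror descent for convex aggregation with many models (Juditsky et al., 2005), and by mirror averaging for model selection (Juditsky et al., 2008).

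Balcan et al. (2012) and Daumé et al. (2012) used boosting to learn from arbitrarily split data with little communication, mainly in the noiseless case. Chen et al. (2016) allow noise but lose a constant factor in the risk. The closest work to ours is that of Kane et al. (2019). For two-party agnostic classification with VC dimension $v$, they prove an upper bound of $\tilde O_v(\epsilon^{-2+2/(v+1)})$ and a lower bound of $\tilde\Omega(1/\epsilon)$. Filmus et al. (2022) give bounds in terms of the optimal number of mistakes. These results concern the zero-one loss and do not give the rates above. Gopalan et al. (2025) use interaction to beat sampling in a different two-party task, that of estimating one expectation under a product distribution.

For convex losses, Acharya et al. (2019) sparsify mirror descent and obtain communication logarithmic in the dimension, for identically distributed data. Bellet et al. (2015) study Frank–Wolfe methods when the models, rather than the examples, are distributed. Vempala et al. (2020) and Ghadiri et al. (2024) study regression with communication polynomial in the dimension. Our $\tilde O(M)$ branch uses the familiar device of preconditioning with a small sample, and we do not claim it as new.

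Several of our ingredients have precedents. Replacing data by a maximum-entropy distribution that fits given statistics is standard in density estimation and private data release (Dudík et al., 2007; Hardt and Rothblum, 2010). Side information was used in distributed mean estimation by Mayekar et al. (2021). The case $d=M$ of Lemma 1 resembles the guarantee of CountSketch (Charikar et al., 2002). Random averages of models are Maurey's device, and the multiscale proof of Lemma 2 follows arguments for restricted isometries (Haviv and Regev, 2016). The Hellinger chain and the cut-and-paste identity in Lemma 3 come from the $\ell_\infty$ lower bound of Bar-Yossef et al. (2004), which Price and Woodruff (2011) applied to sparse recovery.

## 7 Conclusions and Discussions

We determined the two-party communication cost of convex aggregation, and of model selection aggregation with an approximately known marginal, up to logarithmic factors. Either cheap boosting steps already beat the benchmark, or the parties' gradients nearly cancel and can be exchanged cheaply. Two directions remain.

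**Knowledge of the covariates.** Our model selection bound needs the marginal up to a constant factor. Our convex aggregation bound does not, but it is polynomial in $\log\Gamma$, so it gives no saving when $\log\Gamma$ is as large as $M$. We have not determined the optimal cost in these remaining cases.

**Small local samples.** The guarantees concern the distributions that the parties hold. If these are empirical distributions, the $K$-bit description of the output gives a population guarantee once each party has $\tilde O(K/\epsilon^2)$ examples, by a union bound. We do not claim the same savings at the smallest sample size for which learning is possible.

## Appendix A. Proof of Lemma 1

We first give a basic transmission at an accuracy $\eta'\in[\eta,2]$. It comes with a distribution on $[M]$ for each party. Let $V'$ be the expectation of $r_i^2$, without truncation, under the average of these two distributions. The transmission lets Bob estimate $a$, and hence $r$, within $\eta'$ in every coordinate, except with probability $\delta'$. Its expected cost is
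$$\big(1+dV'/\eta'^2\big)\,\mathrm{polylog}(\Gamma M/\delta'). \tag{8}$$

**The case $d=M$.** Both distributions are uniform, so $dV'=\|r\|_2^2$. For each $i$, Alice draws $m=O(\log(M/\delta')/\eta'^2)$ independent signs with mean $a_i/2$. By Hoeffding's inequality, these determine $a$ to the required accuracy.

She draws and sends them using Fact 1, where Bob's distribution has the means $b_i/2$. The KL divergence for one sign is at most its $\chi^2$ divergence, which is $(r_i/2)^2/(1-b_i^2/4)\le r_i^2/3$. Summing gives (8).

**The case $d=p/\eta^2$.** Let $\mathcal Z=(\mathcal X\times\{\pm1\})\cup\{\bot\}$. Extend the directions to $\mathcal Z$ by $g_i(x,\sigma)=\sigma g_i(x)$ and $g_i(\bot)=0$. Let $\Psi$ be the set of distributions $\psi$ on $\mathcal Z$ with $\mathbb E_\psi g_i^2\le p$ for all $i$. Put $\psi_0(x,\sigma)=\pi(x)/4$ and $\psi_0(\bot)=1/2$. Let $w_0$ be uniform on $[M]\times\{\pm1\}$, and set $\tau=\eta'/(2\ln(8\Gamma M))$.

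For $v\in\mathbb R^M$, define
$$\Phi_v(\psi,w)=\sum_{i,\sigma}w(i,\sigma)\,\sigma\,(v_i-\mathbb E_\psi g_i)+\tau\,\mathrm{KL}(\psi\|\psi_0)-\tau\,\mathrm{KL}(w\|w_0).$$
This function is continuous, strictly convex in $\psi\in\Psi$, and strictly concave in the distribution $w$. It therefore has a unique saddle point $(\psi_v,w_v)$. Alice computes $(\psi_a,w_a)$ and Bob computes $(\psi_b,w_b)$. Their distributions on $[M]$ are the marginals of $w_a$ and $w_b$.

*Accuracy.* Define $\psi^\circ$ as follows. With probability $1-\omega$, output $\bot$. Otherwise draw $(x,y)\sim P_A$, and output $x$ together with a sign of mean $\ell'(F(x),y)$. Then $\psi^\circ\in\Psi$, $\mathbb E_{\psi^\circ}g_i=a_i$, and $\psi^\circ\le4\Gamma\psi_0$. Hence
$$\max_i|a_i-\mathbb E_{\psi_a}g_i|-\tau\ln(2M)\le\max_w\Phi_a(\psi_a,w)\le\max_w\Phi_a(\psi^\circ,w)\le\tau\ln(4\Gamma).$$
So $|a_i-\mathbb E_{\psi_a}g_i|\le\eta'/2$ for all $i$.

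*Stability.* Let $J$ denote the sum of the KL divergences in the two directions. Applying Fact 2 in each argument gives
$$\Phi_a(\psi_b,w_a)-\Phi_a(\psi_a,w_b)\ge\tau\,\mathrm{KL}(\psi_b\|\psi_a)+\tau\,\mathrm{KL}(w_b\|w_a).$$
Add the same inequality with $a$ and $b$ exchanged. Since $\Phi_a-\Phi_b=\sum_{i,\sigma}w(i,\sigma)\,\sigma r_i$, we obtain
$$\tau J(\psi_a,\psi_b)+\tau J(w_a,w_b)\le\sum_{i,\sigma}\big(w_a(i,\sigma)-w_b(i,\sigma)\big)\sigma r_i.$$
For $x,y>0$ we have $(x-y)\ln(x/y)\ge2(x-y)^2/(x+y)$. By the Cauchy–Schwarz inequality, the right side above is therefore at most
$$\sqrt{J(w_a,w_b)\,V'}\le\tau J(w_a,w_b)+V'/(4\tau).$$
Consequently $\mathrm{KL}(\psi_a\|\psi_b)\le V'/(4\tau^2)$.

*Transmission.* Alice sends $m=O(p\log(M/\delta')/\eta^2)$ independent samples from $\psi_a$, using Fact 1 with Bob's distribution $\psi_b^{\otimes m}$. Since $\psi_a\in\Psi$ and $\eta\le p$, Bernstein's inequality shows that the sample means estimate every $\mathbb E_{\psi_a}g_i$ within $\eta/2$, with the required probability. The divergence is at most $mV'/(4\tau^2)$, which gives (8).

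**Truncation.** Consider the $N=O(\log(2/\eta))$ accuracies $\eta'=2^j\eta$, $j\ge0$, that are less than $2$. Let $w_A$ and $w_B$ be the averages of the parties' distributions over these accuracies.

Run the basic transmissions from coarse to fine, with fresh randomness and $\delta'=\delta\eta^2/(NM)$. If an estimate at accuracy $\eta'$ has $|\tilde r_i|\ge\xi+\eta'$, Bob stops with the first outcome. If this never happens, he keeps the last estimate. The result is correct unless some transmission fails.

Suppose that accuracy $\eta'$ is reached with no earlier failure. Then $\|r\|_\infty\le\xi+4\eta'$. At the first accuracy this follows from $\|r\|_\infty\le1$, and afterwards it follows from the stopping rule. Since $\eta\le\min\{\eta',\xi\}$, we get
$$r_i^2/\eta'^2\le25\min\{r_i^2,\xi^2\}/\eta^2\qquad\text{for every }i.$$
Summing (8) over these accuracies gives the cost claimed in the lemma.

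An earlier failure has probability at most $\eta^2/M$, and $dV'/\eta'^2\le M/\eta^2$ always. So the transmissions that follow a failure add only a polylogarithmic term to the expected cost. ∎

## Appendix B. Proof of Lemma 2

Bob computes his part of $\|h-F\|^2$ exactly. Let $\nu$ be Alice's covariate marginal, and write $v=(h-F)/3$, so that $|v|\le1$. It suffices to approximate $\nu(v^2)$ up to a factor $86$ and an additive error $O(\zeta)$, and then rescale $\zeta$.

Let $\hat\nu$ be the empirical distribution of $K$ independent points from $\nu$. Let $t$ range over $2^{-1},\dots,2^{-N}$, where $N=\lceil\log_4(1/\zeta)\rceil$. Pointwise,
$$v^2\le\zeta+\sum_t4t^2\,\mathbf 1\{|v|>t\},\qquad\sum_tt^2\,\mathbf 1\{|v|>t/2\}\le\tfrac{16}3v^2. \tag{9}$$

Put $m_t=\lceil32\ln(4/\zeta)/t^2\rceil$. Each average $h'$ of $m_t$ models defines a set $S=\{|h'-F|/3>3t/4\}$, and there are at most $M^{m_t}$ such sets. By the multiplicative Chernoff bounds, with probability at least $1-\delta/2$, all these sets for all $t$ satisfy
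$$\nu(S)\le2\hat\nu(S)+u_t,\qquad\hat\nu(S)\le2\nu(S)+u_t,\qquad u_t=O\Big(\frac{m_t\log M+\log(2N/\delta)}K\Big).$$

Fix such a sample and any $h$ in the hull. Draw $m_t$ models according to the coefficients of $h$. At each point, their average differs from $h$ by more than $t/4$ with probability at most $\zeta/2$, by Hoeffding's inequality. So some average $h'$ is within $t/4$ of $h$ outside a set of $(\nu+\hat\nu)$-mass at most $\zeta$. Outside that set, $\{|v|>t\}\subseteq S\subseteq\{|v|>t/2\}$. Therefore
$$\nu(|v|>t)\le2\hat\nu(|v|>t/2)+u_t+2\zeta.$$
Choose $K=\zeta^{-1}\mathrm{polylog}(M/(\zeta\delta))$ so that $4\sum_tt^2u_t\le\zeta$. Then (9) gives $\nu(v^2)\le43\hat\nu(v^2)+5\zeta$. The same argument applies with $\nu$ and $\hat\nu$ exchanged.

Alice obtains her points by rejection sampling from a public stream of draws from $\pi$, accepting $x$ with probability $\nu(x)/(\Gamma\pi(x))$. With probability at least $1-\delta/2$, all $K$ points occur among the first $2K\Gamma/\delta$ draws. Each point can then be named by its position, using $O(\log(K\Gamma/\delta))$ bits. This proves the bound with $1/\zeta$.

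For the bound with $M$, we use the theorem of Batson et al. (2012): any finite sum $\Sigma$ of rank-one positive semidefinite $m\times m$ matrices has a nonnegative reweighting $\Sigma'$ with $O(m)$ nonzero terms and $\Sigma\preceq\Sigma'\preceq2\Sigma$. Alice applies it to the second-moment matrix of $(1,F,f_1,\dots,f_M)$ under $\hat\nu$. She obtains $O(M)$ weighted points, of total weight at most $2$, that preserve every $\hat\nu(v^2)$ within a factor $2$. She sends only these points, with their weights rounded to a total error of $\zeta$. ∎
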